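# Phase Retrieval for Sparse Signals: Uniqueness Beyond the Collision-Free Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many instruments record the magnitude of a Fourier transform but not its phase. When the signal is sparse, one may ask: *which supports guarantee a unique reconstruction, whatever the coefficients are?* Ranieri, Chebira, Lu and Vetterli gave such a guarantee for supports whose autocorrelation has no collisions. On a grid of $n$ points, this covers a typical support of $N$ points only when $N=o(n^{1/4})$.

We remove the assumption on collisions and count the supports that fail. In any set of $n$ points, in any dimension, at most $C^N(n/N)^{N/2+C}$ supports of size $N$ carry a signal that is not unique among the $N$-sparse signals on that set. Here $C$ is an absolute constant, and the exponent $N/2$ is optimal. The exceptional supports thus number about the square root of all supports. In particular, almost every support of size up to $cn$ guarantees uniqueness for **all** nonzero complex coefficients simultaneously, and this range is optimal up to the constant $c$. For coefficients of modulus one, the optimal exponent is $N/3$.

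## I. Introduction

In optics, astronomy and communications, the phase of a Fourier transform (FT) is often unavailable. Phase retrieval (PR) is the reconstruction of the signal from the magnitude that remains. It needs prior information, and sparsity is a natural choice.

The uniqueness theorem of Ranieri et al. [1] has the useful property that, apart from signals with six deltas, its hypothesis involves only the support. If the pairwise differences of the locations are distinct, then every choice of nonzero coefficients is recoverable. On a grid, however, this hypothesis is restrictive. A random $N$-subset of $\{0,\dots,n-1\}$ satisfies it with probability tending to one only when $N=o(n^{1/4})$ [2], and no subset satisfies it once $\binom N2\ge n$. Later results allow denser supports, but they discard a null set of coefficients or restrict the coefficients in other ways.

In this paper we keep the coefficients arbitrary and reach sparsity proportional to $n$. We also determine the size of the exceptional family. As $N$ and $n/N$ tend to infinity, the number of $N$-subsets of $\{0,\dots,n-1\}$ on which uniqueness fails for some coefficients is

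$$\binom nN^{1/2+o(1)}.$$

We first state the problem and review earlier work. We then describe the structure of two different signals with the same Fourier magnitude, and derive the uniqueness theorems from it. The proofs are in the Appendix and use no external uniqueness result.

## II. Problem statement and applications

We use the following notation:

- $A+B$ and $A-B$ are the sum set and the difference set of $A,B\subset\mathbb R^D$;
- $\mathbb R^D$ is ordered lexicographically, so the order is total and invariant under translation;
- $C$ and $c$ are positive constants, which may change from one statement to another.

### A. Sparse signals and their autocorrelation

A sparse signal is a finite sum of Dirac deltas with complex coefficients. We write it as a formal sum

$$f=\sum_{a\in A}f_a x^a,\qquad f_a\ne0,$$

where $A\subset\mathbb R^D$ is the *support* and $x^ax^b=x^{a+b}$. Multiplication is then convolution. We write $\operatorname{val}f=\min A$ and $\operatorname{val}0=+\infty$. Since $\operatorname{val}(fg)=\operatorname{val}f+\operatorname{val}g$, these sums form an integral domain.

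Put $f^*=\sum_a\overline{f_a}\,x^{-a}$. The magnitude of the FT carries the same information as the autocorrelation function (ACF) $ff^*$. We call $f$ and $g$ *equivalent* if

$$g=\omega x^tf\quad\text{or}\quad g=\omega x^tf^*,\qquad |\omega|=1,\quad t\in\mathbb R^D.$$

For real signals this is the equivalence used in [1].

**Definition 1 (Rivals).** Two signals are *rivals* if they have the same ACF and are not equivalent.

### B. Ambiguous supports

Let $\Omega\subset\mathbb R^D$ be any set of $n$ admissible locations.

**Definition 2 (Ambiguous support).** A set $A\subset\Omega$ is *$M$-ambiguous* if some signal with support exactly $A$ has a rival supported on at most $M$ points of $\Omega$. It is *ambiguous* if it is $|A|$-ambiguous.

If $A$ is not ambiguous, then every signal with support $A$ is, up to equivalence, the unique sparsest solution of its PR problem on $\Omega$. The support need not be known to the solver.

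**Problem 1.** How many of the $\binom nN$ supports of size $N$ are ambiguous?

When $\Omega$ is a box in $\mathbb Z^D$, Definition 2 accounts for rivals anywhere on $\mathbb Z^D$. Indeed, the ACF determines the width of the support in each coordinate, so any such rival can be translated into the box.

### C. Applications

In speckle imaging the coefficients are the brightnesses of stars, and in blind channel estimation they are the gains of propagation paths [1]. They may be equal, quantized or otherwise dependent. All such models can lie inside the null set excluded by a generic theorem. A guarantee that depends only on the support covers them at once.

## III. Literature review

### A. Continuous PR

Recovering a set from its differences is the turnpike problem. Lemke, Skiena and Smith [3] solve it by backtracking on the largest unexplained distance. Rosenblatt and Seymour [4] describe its ambiguities through factorizations $f=uv$, $g=uv^*$. Our lower bounds use this classical construction.

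For sets without repeated differences, Bloom [5] found an ambiguous pair with six points, and Bekir and Golomb [6] showed that the only exceptions form one six-point family. This is the basis of [1]. The constructive theorem of Beinert and Plonka [7] also assumes distinct differences.

**Remark 1.** The six-point exception persists for $D\ge2$, although [1, Theorem 4] omits it. The sets

$$\{(0,0),(1,0),(-2,1),(-2,2),(0,2),(-1,3)\},$$

$$\{(0,0),(1,0),(2,1),(1,2),(-1,2),(-1,3)\}$$

have the same thirty distinct nonzero differences. They are inequivalent, because $(s,t)\mapsto s+6t$ sends them to Bloom's pair. A planar model of the family already appears in [8].

The fraction $1/2$ in our main theorem has an algebraic precedent in Schinzel's criterion [9], which gives irreducibility when the rank of the exponents exceeds about half the number of terms. That criterion does not apply on a grid, where the rank is at most $D$.

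### B. Discrete PR

The closest result is due to Jaganathan, Oymak and Hassibi [10]. On a one-dimensional support that is not an arithmetic progression, they prove uniqueness for *almost all* coefficients. They also recover signals with random support of size $O(n^{1/2-\varepsilon})$ and independent, continuously distributed coefficients. Problem 1 asks instead when the exceptional set of coefficients is empty.

For periodic data and a known random support, Zhang and Zhang [11] prove generic local stability up to sparsity $n^{1-\varepsilon}$. They prove global stability up to order $\sqrt n$ for positive coefficients in a fixed range.

For binary signals, uniqueness among binary signals follows from irreducibility over $\mathbb Z$. Filaseta and Kalogirou [12] treat a fixed number of terms as the degree grows. For uniformly random binary coefficients, see Breuillard and Varjú [13] and the recent work of Kogler [14]. These results concern one coefficient vector per support.

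To our knowledge, no earlier result gives uniqueness for all coefficients at linear sparsity, or the exponents obtained below.

## IV. Uniqueness of the sparse PR problem

We show that a pair of rivals has a short description. Its deltas split into clusters. Some clusters must be located explicitly, but almost all of these contain at least four deltas. The other clusters can be read, one after another, from an extreme lag of a residual ACF.

Reading the extreme lag is the idea of backtracking [3]. With arbitrary coefficients, the lag that should reveal a delta may cancel, and the clusters are designed to control this cancellation.

### A. The structure of a pair of rivals

A *site* is a point of $\Omega$ together with a label, "$f$" or "$g$". There are $2n$ sites, and we regard the deltas of a pair $(f,g)$ as sites. For a set $X$ of deltas, let $f_X$ and $g_X$ be the parts of $f$ and $g$ that belong to $X$. The *residual* of $X$ is

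$$R_X=f_Xf_X^*-g_Xg_X^*.$$

**Definition 3 (Clusters).** Let $\Lambda=-\Lambda$ be a finite set containing $0$. Two distinct sites are *adjacent* if the sum or the difference of their locations lies in $\Lambda$. The *clusters* of $(f,g)$ are the connected components of the graph induced on its deltas.

Each site has at most $4|\Lambda|$ neighbours.

**Proposition 1.** *For every integer $k\ge2$ there is an integer $C_k$ with the following property. To each pair of rivals $(f,g)$ on $\Omega$ one can attach sets $\Lambda,\Theta\subset\mathbb R^D$, and a division of the clusters into "free" and "forced" ones, such that:*

1. *The sets $\Lambda$ and $\Theta$ have at most $C_k$ elements. For given $\Omega$ and $k$, at most $n^{C_k}$ pairs $(\Lambda,\Theta)$ occur.*
2. *With at most $C_k$ exceptions, each free cluster has at least $k$ deltas, or contains at least $r$ deltas of each signal. Here $r=3$ if all coefficients of $f$ and $g$ have modulus one, and $r=2$ otherwise.*
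3. *The forced clusters have an ordering $K_1,\dots,K_m$ with the following property. Let $X_0$ be the union of the free clusters and $X_j=X_{j-1}\cup K_j$. Then, for $1\le j\le m$, the residual $R_{X_{j-1}}$ is nonzero, and $K_j$ contains a delta located at*

$$\pm\big(\operatorname{val}R_{X_{j-1}}-\theta\big)\quad\text{for some }\theta\in\Theta. \tag{1}$$

The proof is in Appendix A.

The locations (1) depend on the coefficients, which range over a continuum. The next result shows that this costs only a constant factor per delta. Its last step adapts the zero-pattern argument of Rónyai, Babai and Ganapathy [15].

**Proposition 2.** *Fix $k\ge2$. Consider the pairs of rivals on $\Omega$ in which $f$ has $N$ deltas, the two signals have at most $L$ deltas together, and at most $h$ clusters are free. The number of supports of $f$ that occur is at most*

$$(C_k')^{L}\,(n/N)^{h+C_k},$$

*where $C_k'$ depends only on $k$.*

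The proof is in Appendix B.

### B. Uniqueness for arbitrary coefficients

Two rivals with at most $N$ deltas each have room for at most $N/2$ clusters of four deltas. This gives the main result.

**Theorem 1.** *There is an absolute constant $C$ such that, for every $D\ge1$, every $\Omega\subset\mathbb R^D$ with $n$ points and every $1\le N\le n$, the number of ambiguous supports of size $N$ is at most*

$$C^N\,(n/N)^{N/2+C}.$$

*Conversely, if $\Omega=\{0,\dots,n-1\}$ and $4\le N\le n/2$, this number is at least $(n/2N)^{\lfloor N/2\rfloor-1}$, even if both rivals must have positive coefficients.*

**Corollary 1.** *There are absolute constants $c>0$ and $N_0$ with the following property. Let $N_0\le N\le cn$, and let $A$ be a uniformly random $N$-subset of $\Omega$. With probability at least $1-(N/n)^{N/4}$, every complex signal with support $A$ is determined by its Fourier magnitude, up to equivalence, among all signals on $\Omega$ with at most $N$ deltas.*

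The linear range cannot be improved except in the constant.

**Proposition 3.** *If $\Omega=\{0,\dots,n-1\}$ and $N>n/2+1$, every support of size $N$ is ambiguous.*

These three statements are proved in Appendices C and D. Proposition 3 also separates our problem from the generic one: by [10], almost all coefficients are recoverable on most of these dense supports.

### C. Uniqueness for other classes of signals

When all coefficients have modulus one, ambiguity is rarer. This class includes the turnpike problem, where all coefficients equal one.

**Theorem 2.** *There is an absolute constant $C$ such that at most*

$$C^N(n/N)^{N/3+C}$$

*supports of size $N$ occur in pairs of rivals on $\Omega$ whose coefficients all have modulus one. If $\Omega=\{0,\dots,n-1\}$, $3\mid N$ and $9\le N\le n/3$, at least $(n/3N)^{N/3-2}$ supports occur with all coefficients equal to one.*

We can also allow rivals with more deltas than the signal, and account for the number of collisions. A *collision* of $A$ is a quadruple $(a,a',b,b')\in A^4$ with $a-a'=b-b'\ne0$ and $a\ne b$.

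**Theorem 3.** *For $\lambda\ge1$ and $\varepsilon>0$ there is $C=C(\lambda,\varepsilon)$ such that the number of $\lambda N$-ambiguous supports of size $N$ with at most $\kappa$ collisions is at most*

$$C^N(n/N)^{\min\{N/2,\;C\sqrt\kappa\}+\varepsilon N+C}.$$

Both theorems are proved in Appendices C and D. Taking $\varepsilon=1/8$ and $\kappa=N^4$ shows that Corollary 1 also holds against rivals with up to $\lambda N$ deltas, with $c$ and $N_0$ depending on $\lambda$. The sparsity therefore needs to be known only up to a constant factor.

### D. Continuous domains

For fixed $N$, the counts become bounds on dimension.

**Corollary 2.** *Consider the tuples in $(\mathbb R^D)^N$ that support a signal having a rival with at most $N$ deltas anywhere in $\mathbb R^D$. They lie in finitely many linear subspaces of dimension at most $D(N/2+C)$, with $C$ absolute. If all coefficients of both signals have modulus one, the bound is $D(N/3+C)$.*

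The proof is in Appendix E. By comparison, the tuples that have a collision form a set of dimension $D(N-1)$ when $N\ge3$.

## V. Conclusions

Uniqueness for all coefficients, known for collision-free supports, holds for almost every support up to linear sparsity and in every dimension. On a one-dimensional grid of low density, the exceptional supports number about the square root of all supports, and about the cube root for coefficients of modulus one.

The results have three limits. They count the exceptional supports but, unlike the criterion of [1], give no simple test for a particular one. Outside Corollary 2, rivals must lie in $\Omega$, or on the lattice when $\Omega$ is a box. Finally, the constants are effective but far from practical, and the largest admissible density $c$ remains unknown.

## Appendix

### A. Proof of Proposition 1

**Step 1: a singular matrix.** Put

$$P=\begin{pmatrix}f&g\\ g^*&f^*\end{pmatrix},\qquad
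\langle U,V\rangle=U_{11}V_{22}+U_{22}V_{11}-U_{12}V_{21}-U_{21}V_{12}.$$

This form is symmetric and bilinear, and $\langle U,U\rangle=2\det U$. Since the ACFs agree, $\langle P,P\rangle=0$.

A *term* is one monomial of one entry of $P$, and $e(\tau)$ denotes the exponent of the term $\tau$. A delta located at $a$ gives two terms, with exponents $a$ and $-a$. For a set $X$ of terms, let $P_X$ be the matrix that retains only those terms. We identify a set of deltas with the set of all its terms. For such a set,

$$\langle P_X,P_X\rangle=2R_X. \tag{2}$$

**Step 2: a sequence of scales.** Let $T=2k$ and $\Lambda_0=\{0\}$. For $0\le i<T$, define

$$\begin{aligned}
\Sigma_i&=\Lambda_i+\dots+\Lambda_i\quad(T\text{ summands}),\\
W_i&=\operatorname{span}_{\mathbb C}\{x^\sigma p:\ \sigma\in\Sigma_i,\ p\in\{f,f^*,g,g^*\}\},\\
\Theta_i&=\{\operatorname{val}w:\ 0\ne w\in W_i\},\\
\Lambda_{i+1}&=(\Sigma_i-\Sigma_i)\cup(\Theta_i-\Theta_i).
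\end{aligned}$$

All four sequences increase, and each $\Lambda_i$ is symmetric and contains $0$. Set $\Lambda=\Lambda_T$ and $\Theta=\Theta_{T-1}$.

Nonzero elements with distinct values of $\operatorname{val}$ are linearly independent. Hence

$$|\Theta_i|\le\dim W_i\le4|\Sigma_i|,$$

and the sizes of all the sets $\Lambda_i,\Sigma_i,\Theta_i$ are bounded in terms of $k$ alone. Moreover, $\Theta_i\subset\Sigma_i+(\Omega\cup-\Omega)$. Given $\Lambda_i$, there are therefore at most $(2n|\Sigma_i|+1)^{4|\Sigma_i|}$ choices for $\Theta_i$, and this choice determines $\Lambda_{i+1}$. Rivals exist only if $n\ge2$, so assertion 1 follows.

Call a term an *anchor* if its exponent lies in $\Theta-\Sigma_{T-1}$. At most four terms share an exponent, so the number of anchors is bounded in terms of $k$. Declare a cluster *forced* if it satisfies all of the following conditions:

- it contains no anchor;
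- it has fewer than $k$ deltas;
- it has fewer than $r$ deltas of at least one of the two signals.

Declare the other clusters *free*. Assertion 2 then holds, and it remains to prove assertion 3.

**Step 3: pieces.** Let $G_i$ be the graph on the terms in which distinct $\tau,\tau'$ are joined when $e(\tau)-e(\tau')\in\Lambda_i$. These graphs increase with $i$, and every cluster is a union of components of $G_T$.

For $0\le i<T$, a *piece of level $i$* is a set of at most $T$ terms that is a component of both $G_i$ and $G_{i+1}$.

We claim that, for $1\le j\le T$, a component of $G_j$ with at most $j$ terms is a disjoint union of pieces. If it is connected in $G_{j-1}$, it is itself a piece of level $j-1$. This covers $j=1$. Otherwise it splits into components of $G_{j-1}$ with at most $j-1$ terms each, and induction applies.

A forced cluster has fewer than $T$ terms, so it can be partitioned into pieces. Fix such a partition for every forced cluster. For each piece $H$, fix its level $i$ and an exponent $y_H\in e(H)$. Since $H$ is connected in $G_i$, we have $e(H)\subset y_H+\Sigma_i$. Consequently, for every set $X$ of terms,

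$$x^{-y_H}\langle P_H,P\rangle\in W_i,\qquad
\operatorname{supp}\langle P_H,P_X\rangle\subset y_H+\Sigma_i+e(X). \tag{3}$$

Because $\Sigma_i-\Sigma_i\subset\Lambda_{i+1}$, this gives a separation property:

> **(S)** If $X$ and $X'$ are disjoint and no edge of $G_{i+1}$ joins them, then $\langle P_H,P_X\rangle$ and $\langle P_H,P_{X'}\rangle$ have disjoint supports.

**Step 4: every piece $H$ of a forced cluster satisfies $\langle P_H,P\rangle\neq0$.** Suppose that $\langle P_H,P\rangle=0$. Applying (S) to $H$ and its complement gives $\langle P_H,P_H\rangle=0$. Thus $P$ and $P_H$ both have rank one over the field of fractions. Write $P=pq^{\mathsf T}$ and $P_H=p'q'^{\mathsf T}$. Then

$$0=\langle P_H,P\rangle=\det(P+P_H)=\det(p,p')\,\det(q,q').$$

So either the columns of $P_H$ are multiples of $(f,g^*)^{\mathsf T}$, or its rows are multiples of $(f,g)$. Take a nonzero column in the first case and a nonzero row in the second. It consists of a diagonal entry $\varphi$ and an off-diagonal entry $\gamma$, both nonzero, with

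$$\varphi/\gamma\in\{(f/g)^{\pm1},\ (f/g^*)^{\pm1}\}.$$

From $ff^*=gg^*$ we obtain

$$\varphi\varphi^*=\gamma\gamma^*. \tag{4}$$

Since $f$ and $g$ are not equivalent, $\varphi/\gamma$ is not of the form $\omega x^t$ with $|\omega|=1$.

The ACF of a signal with at least two deltas is nonzero at its extreme lag. So if one of $\varphi,\gamma$ were a monomial, (4) would make the other a monomial with a coefficient of the same modulus. Their ratio would then have the excluded form. Hence both have at least two terms.

Suppose now that all coefficients have modulus one. The coefficient of $x^0$ in (4) shows that $\varphi$ and $\gamma$ have equally many terms. A binomial $\omega x^t(1+\eta x^d)$ with $d>0$ and $|\omega|=|\eta|=1$ has ACF $2+\eta x^d+\bar\eta x^{-d}$, which determines $\eta$ and $d$. Two binomials satisfying (4) would again have a ratio of the excluded form. In this case both have at least three terms.

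The terms of $\varphi$ come from distinct deltas of $f$, and those of $\gamma$ from distinct deltas of $g$. The cluster therefore contains at least $r$ deltas of each signal, which contradicts its being forced.

**Step 5: leading exponents.** Let $H$ be a piece of level $i$ in a forced cluster. By Step 4 and (3),

$$\nu(H):=\operatorname{val}\langle P_H,P\rangle=y_H+\theta_H,\qquad\theta_H\in\Theta_i.$$

By (S), the sum $\langle P_H,P\rangle=\sum_{K'}\langle P_H,P_{K'}\rangle$ over all clusters has no cancellation. Hence $\operatorname{val}\langle P_H,P_{K'}\rangle\ge\nu(H)$ for every $K'$. By (3), equality implies $\theta_H\in\Sigma_i+e(K')$, so that $K'$ contains an anchor. Therefore

$$\operatorname{val}\langle P_H,P_{K'}\rangle>\nu(H)\quad\text{for every forced }K'. \tag{5}$$

Next, distinct pieces in our partitions have distinct values of $\nu$. Indeed, suppose that $H$ and $H'$ have levels $i\ge i'$ and that $\nu(H)=\nu(H')$. Then

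$$y_H-y_{H'}\in\Theta_i-\Theta_i\subset\Lambda_{i+1}.$$

An edge of $G_{i+1}$ thus joins $H$ to the disjoint set $H'$. This is impossible, because $H$ is a component of $G_{i+1}$.

For a forced cluster $K$, let $\nu(K)$ be the least value of $\nu(H)$ over its pieces. The values $\nu(K)$ are distinct, each minimum is attained by one piece only, and (5) gives

$$\operatorname{val}\langle P_K,P\rangle=\nu(K),\qquad
\operatorname{val}\langle P_K,P_{K'}\rangle>\nu(K) \tag{6}$$

for all forced $K$ and $K'$, including $K'=K$.

**Step 6: the ordering.** Order the forced clusters so that $\nu(K_1)<\dots<\nu(K_m)$. Fix $j$ and put $Q=\sum_{l\ge j}P_{K_l}$. By (2) and $\langle P,P\rangle=0$,

$$2R_{X_{j-1}}=\langle P-Q,P-Q\rangle=-2\langle Q,P\rangle+\langle Q,Q\rangle.$$

By (6), $\operatorname{val}\langle Q,P\rangle=\nu(K_j)$ and $\operatorname{val}\langle Q,Q\rangle>\nu(K_j)$. Thus

$$\operatorname{val}R_{X_{j-1}}=\nu(K_j)=y_H+\theta_H$$

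for some piece $H$ of $K_j$. Up to sign, $y_H$ is the location of a delta of $K_j$. This proves (1). ∎

### B. Proof of Proposition 2

Fix an ordering of the $2n$ sites, and give each cluster a *seed*. The seed of a free cluster is its first site. The seed of a forced cluster is a delta satisfying (1). List the free clusters in the order of their seeds, followed by $K_1,\dots,K_m$.

Put $\Delta=4C_k$. At most $\Delta^{2s}$ connected sets of $s$ sites contain a given site, since each is the range of a walk of length $2(s-1)$ around a spanning tree. For each $\Lambda$, each site and each $s$, fix a numbering of these sets.

The *record* of a pair of rivals consists of the following data.

| Data | Number of choices, at most |
|---|---|
| The pair $(\Lambda,\Theta)$ | $n^{C_k}$ |
| The set of seeds of the free clusters | $\sum_{j\le h}\binom{2n}{j}$ |
| The list of the sizes of all clusters | $2^L$ |
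| For each forced cluster, the sign and $\theta$ in (1), and the label of its seed | $\Delta^L$ |
| For each cluster, its number among the connected sets of its size containing its seed | $\Delta^{2L}$ |

Write $\nu_j=\operatorname{val}R_{X_{j-1}}$. The record determines $m$ and the sites of $X_0$. Together with $\nu_1,\dots,\nu_j$, it determines the sites of $K_1,\dots,K_j$. So the record and the sequence $\boldsymbol\nu=(\nu_1,\dots,\nu_m)$ determine both supports.

We claim that at most $16^L$ sequences $\boldsymbol\nu$ occur with a given record. Let $L'\le L$ be the number of deltas, which the record determines. List the deltas cluster by cluster, using the order of sites within each cluster. Let $z\in\mathbb R^{2L'}$ collect the real and imaginary parts of their coefficients.

For each sequence $\boldsymbol\nu$ that occurs, regard $z$ as a variable and define

$$F_{\boldsymbol\nu}(z)=\prod_{j=1}^m\big(\text{coefficient of }x^{\nu_j}\text{ in }R_{X_{j-1}}(z)\big).$$

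Here $R_{X_{j-1}}(z)$ is the residual formed with the coefficients $z$ on the sites determined by the record and $\nu_1,\dots,\nu_{j-1}$. Each factor is quadratic in $z$, so $F_{\boldsymbol\nu}$ is a polynomial with complex coefficients and degree at most $2L$.

Choose a pair of rivals that realizes the record and $\boldsymbol\nu$, and let $z_{\boldsymbol\nu}$ be its coefficient vector. Then $F_{\boldsymbol\nu}(z_{\boldsymbol\nu})\ne0$.

Suppose that $\boldsymbol\nu$ precedes $\boldsymbol\nu'$ lexicographically, and let $j$ be the first index at which they differ. The two sequences give the same ordered list of sites for $X_{j-1}$, and

$$\nu_j<\nu_j'=\operatorname{val}R_{X_{j-1}}(z_{\boldsymbol\nu'}).$$

Hence the $j$-th factor of $F_{\boldsymbol\nu}$ vanishes at $z_{\boldsymbol\nu'}$. The matrix $\big(F_{\boldsymbol\nu}(z_{\boldsymbol\nu'})\big)$ is thus triangular with nonzero diagonal, and the polynomials $F_{\boldsymbol\nu}$ are linearly independent. They lie in a space of dimension at most $\binom{4L}{2L}\le16^L$, which proves the claim.

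Finally, since $N\le n$,

$$\sum_{j\le h}\binom{2n}{j}\le\Big(\frac nN\Big)^h\Big(1+\frac Nn\Big)^{2n}\le \mathrm e^{2N}\Big(\frac nN\Big)^h,$$

and $n^{C_k}\le2^{C_kN}(n/N)^{C_k}$. Multiplying all the bounds and using $N\le L$ gives the result. ∎

### C. Proofs of the upper bounds and of Corollary 1

**Theorem 1.** Take $k=4$ and $L=2N$. By Proposition 1, all but $C_4$ of the free clusters have at least four deltas. Apply Proposition 2 with $h=N/2+C_4$.

**Corollary 1.** We may assume $C>1$ in Theorem 1. Since $\binom nN\ge(n/N)^N$, the probability of an ambiguous support is at most $C^N(N/n)^{N/2-C}$. This is at most $(N/n)^{N/4}$ when $N\ge8C$ and $N/n\le C^{-8}$.

**Theorem 2.** The ACF at lag zero shows that both signals have $N$ deltas. Take $k=6$ and $L=2N$. Now $r=3$, so all but $C_6$ of the free clusters have at least six deltas. Apply Proposition 2 with $h=N/3+C_6$.

**Theorem 3.** Take $L=\lfloor(1+\lambda)N\rfloor$ and an integer $k\ge\max\{2,(1+\lambda)/\varepsilon\}$. At most $\varepsilon N$ clusters have $k$ or more deltas. Let $t$ be the number of smaller clusters that contain at least two deltas of $f$. There are at most $t+\varepsilon N+C_k$ free clusters, and $t\le N/2$.

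In each of these $t$ clusters, choose two deltas of $f$, located at $a\ne a'$. They are joined by a path with fewer than $k$ edges. Hence $a-a'$ or $a+a'$ lies in the $k$-fold sum set of $\Lambda$, which has at most $C_k^k$ elements.

The chosen pairs are disjoint. If $s$ of them have the same difference, or the same sum, they produce at least $s(s-1)$ collisions, so $s\le1+\sqrt\kappa$. Therefore

$$t\le\min\{N/2,\ 2C_k^k(1+\sqrt\kappa)\},$$

and Proposition 2 completes the proof. ∎

### D. Proofs of the lower bounds and of Proposition 3

**Theorem 1.** Choose a set $U$ of $\lfloor N/2\rfloor-1$ odd integers in $[3,n-2]$. Let $u=2+\sum_{j\in U}x^j$, and add the term $x$ if $N$ is odd. Put

$$f=(1+2x)u,\qquad g=(2+x)u.$$

These signals have positive coefficients and the same ACF. They share a support of size $N$, which determines $U$.

The ratio $g/f$ is not a monomial. A relation $g=\omega x^tf^*$ would give $u=\omega x^{t-1}u^*$, which is impossible because the extreme coefficients of $u$ are $2$ and $1$. So $f$ and $g$ are rivals.

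There are $\lfloor(n-3)/2\rfloor\ge n/4$ available odd integers. The inequality $\binom ab\ge(a/b)^b$ gives the stated bound.

**Theorem 2.** Put $t=N/3$ and $m=\lfloor n/4\rfloor$. Choose $t-2$ elements of $\{2,\dots,m-2\}$, increase the largest by one, and adjoin $0$ and $1$. The resulting set $U$ has first gap $1$ and last gap at least $2$, so it is not symmetric. With $u=\sum_{j\in U}x^{4j}$, put

$$f=(1+x+x^3)u,\qquad g=(1+x^2+x^3)u.$$

These are binary signals on $\Omega$ with $N$ deltas and the same ACF. The ratio $g/f$ is not a monomial, and neither is $g/f^*$, since $U$ is not symmetric. As $m-3\ge n/9$, we obtain $\binom{m-3}{t-2}\ge(n/3N)^{N/3-2}$ distinct supports.

**Proposition 3.** Translate $A$ so that $\min A=0$, and let $\ell=\max A$. Define $u=\sum_{j=0}^{\ell-1}u_jx^j$ by $u_0=1$ and, for $0<j<\ell$,

$$u_j=\begin{cases}u_{j-1}/2,&j\in A,\\ 2u_{j-1},&j\notin A.\end{cases}$$

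The signals $f=(1-2x)u$ and $g=(2-x)u$ have the same ACF. The support of $f$ is $A$. The support of $g$ consists of $0$, $\ell$ and the points of $\{0,\dots,\ell\}\setminus A$. Thus $g$ has $\ell+3-N\le n+2-N<N$ deltas, and it is a rival of $f$. ∎

### E. Proof of Corollary 2

Let $(f,g)$ be rivals with locations $w=(a_1,\dots,a_N,b_1,\dots,b_{N'})$, where $N'\le N$. The *pattern* of $w$ is the set of integer vectors $\mu$ with $\|\mu\|_1\le4$ and $\sum_i\mu_iw_i=0$. There are finitely many patterns. Distinctness of the locations, equality of the ACFs and equivalence of the signals depend only on the pattern and the coefficients, and not on $D$.

Let $V\subset\mathbb R^{N+N'}$ be the rational subspace defined by the equations of the pattern. Each of the $D$ coordinate vectors of $w$ lies in $V$. Hence no other $\mu$ with $\|\mu\|_1\le4$ vanishes on all of $V$. The points of $V$ outside finitely many proper subspaces therefore have the same pattern as $w$. With the coefficients of $f$ and $g$, they give one-dimensional rivals.

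Let $V'$ be the projection of $V$ onto the first $N$ coordinates, and put $d=\dim V'$. As $s\to\infty$, the points just described include at least a constant times $s^{\dim V}$ integer points of $[-s,s]^{N+N'}$. Each fibre of the projection contains $O(s^{\dim V-d})$ of them, and each support arises from at most $N!$ tuples. So $\Omega=\{-s,\dots,s\}$ has at least a constant times $s^d$ ambiguous supports of size $N$.

Theorem 1 now gives $d\le N/2+C$. For coefficients of modulus one, Theorem 2 gives $d\le N/3+C$. The tuple $(a_1,\dots,a_N)$ lies in $V'\otimes\mathbb R^D$, which has dimension $Dd$. ∎
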